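\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\cv}{\mathbf c}
\newcommand{\zv}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\Large\bf A Sharp Separation Threshold for Sparse Binary Tensors:\\ Two Parameters per Positive Label}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many parameters a low-rank logistic tensor model needs to fit sparse random labels. Let $m$ be the expected number of positive labels, $\pi$ their rate, and $d$ the number of factor entries. For both the triple and the canonical polyadic decomposition, with a rank that grows subpolynomially in the tensor size, perfect separation has a sharp threshold at $d=2m$. When $m$ is proportional to $d$, the optimal log-likelihood exceeds that of the true model by $(1+o(1))\min\{m,d/2\}\log(1/\pi)$. The construction behind this result also applies to deterministic label patterns with lightly populated fibers. The converse rests on an upper bound theorem for tensors of low multilinear rank, which improves the classical sign-pattern count by a factor of two in the exponent. We also show that, under full observation, a margin penalty prevents this memorization.
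\end{abstract}

\section{Introduction}

Binary tensors built from communication records or relational data are usually sparse: almost every observed label is zero. A standard approach fits a low-rank latent tensor through a logistic link \cite{WL20,HKD20}. Chen, Yan, and Zheng \cite{CYZ26} use the triple decomposition of Qi et al.\ \cite{QCBZ21} for this purpose. They add a margin penalty and prove quadratic convergence of a Levenberg--Marquardt method near exact fits that satisfy an error bound. They select the rank by the Bayesian information criterion (BIC) and compare with canonical polyadic (CP) models of equal size. Their Enron experiment has about $9.4\times10^6$ training labels, of which about $3.3\times10^4$ are positive, and $1.6\times10^4$ factor entries. The model is tiny relative to the sample, but its size is comparable to the number of positives. This raises a basic question: how much of such a data set can the model fit when the labels have no structure at all?

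For linear logistic regression, the corresponding theory is precise. Albert and Anderson \cite{AA84} relate separation of the labels to nonexistence of the maximum likelihood estimate. Cover \cite{Cov65} finds the separation threshold for unbiased random labels, and Cand\`es and Sur \cite{CS20} find it for logistic labels with Gaussian covariates. These analyses use convexity of the set of separating parameters, which factorized models lack.

For matrices, the least separating rank is the sign rank. Alon, Frankl, and R\"odl \cite{AFR85} bound it from below by counting sign patterns of polynomials. Their polynomial construction bounds it from above by $2D+1$ when each row has at most $D$ positives. Alon, Moran, and Yehudayoff \cite{AMY16} show that linear growth in $D$ is necessary, and Chanpuriya et al.\ \cite{CMST20} use the upper bound to explain exact logistic embeddings of networks. Lee and Wang \cite{LW21} use sign representations in tensor completion, and Kopnina et al.\ \cite{KMO26} compute sigmoid decompositions of binary tensors. To our knowledge, the best bounds for our question come from transferring the two matrix arguments to tensors. For a cubical CP model with $m$ evenly spread random positives, they place the required number of parameters between $m$ and $6m$. For exact representation of general tensors, by comparison, Buczy\'nski and Micha\l ek \cite{BM26} recently show that maximal and generic CP rank agree asymptotically.

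We close the gap for sparse labels. Suppose that each observed label is positive with probability $\pi$, independently, and let $\ell_0$ be the log-likelihood of this true model. For a triple or CP model with $d$ factor entries, in the low-rank regime of Assumption~\ref{ass:regime}, we prove
\begin{equation}\label{eq:intro}
 \sup\ell-\ell_0=(1+o(1))\min\{m,d/2\}\log(1/\pi).
\end{equation}
Thus two parameters memorize one positive label, and the far more numerous zero labels cost nothing to first order.

Both classical bounds have to be improved. The polynomial construction stores all labels in one factor, whereas we must load three factors evenly. We let terms of very different magnitudes dominate on different entries, as in the tropical method of Draisma \cite{Dra08}. Their shares are balanced by duality, as for capacity-constrained power diagrams \cite{AHA98}. The main observation is that the third index breaks ties between any two factors. The resulting tensor is realized by degenerations based on those of Strassen \cite{Str87} and on Pan's trilinear aggregation \cite{Pan84}.

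For the converse, sign-pattern counting ignores the fact that a good fit is positive on very few entries. For halfspaces, this fact is exploited through the upper bound theorem for polytopes \cite{McM70}, in the sampling method of Clarkson and Shor \cite{ClS89} and the shallow cuttings of Matou\v sek \cite{Mat92}. Braverman et al.\ \cite{BKMS21} use related triangulations to construct containers for halfspaces. We apply such a construction to the three modes in succession and show that the saving accumulates, although all factors and the core are unknown.

Our contributions are the following.
\begin{enumerate}
\item We separate every pattern whose positives can be distributed among the slices with load at most $\rho$, provided its fibers are lightly populated. Triple rank $\sqrt{(2+\epsilon)\rho}$ or CP rank $(2+\epsilon)\rho$ suffices, whatever the tensor size (Theorem~\ref{thm:separate}).
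\item We prove a container theorem for the sparse positivity sets of low-rank tensors. Such a set captures at most $(1/2+o(1))d$ random entries (Theorem~\ref{thm:containers} and Corollary~\ref{cor:capture}).
\item We obtain the threshold $d=2m$ and the formula \eqref{eq:intro} for both formats (Theorem~\ref{thm:main}). We also show that the margin penalty of \cite{CYZ26} removes the effect when all entries are observed.
\end{enumerate}

Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:containers} gives the converse. Section~\ref{sec:main} combines them, and Section~\ref{sec:conclusion} concludes.

\section{Binary triple model and polynomial separators}\label{sec:model}

\subsection{Logistic model and factor formats}

Write $[a]=\{1,\ldots,a\}$, and let $\E=[I]\times[J]\times[K]$ be the set of entries. The vertex set $V$ is the disjoint union of the three index sets, and $N=|V|=I+J+K$. An entry $e=(e_1,e_2,e_3)$ contains one vertex of each mode. A \emph{slice} consists of the entries containing a given vertex. A \emph{fiber} consists of those containing two given vertices. The \emph{density} of $Z\subset\E$ is $|Z|/|\E|$.

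Let $\Omega\subset\E$ be the observed set and $P\subset\Omega$ the set of positive labels. With $p(u)=1/(1+\exp(-u/\beta))$ and fixed $\beta>0$, the log-likelihood of a real tensor $\Theta=(\theta_e)$ is
\[
 \ell(\Theta)=\sum_{e\in P}\log p(\theta_e)+\sum_{e\in\Omega\setminus P}\log(1-p(\theta_e)).
\]
The triple and CP formats are, respectively,
\[
 \theta_{ijk}=\tr(A_iB_jC_k),\quad A_i,B_j,C_k\in\R^{R\times R},
 \qquad\text{and}\qquad
 \theta_{ijk}=\sum_{l=1}^r a_{il}b_{jl}c_{kl}.
\]
The least possible $R$ and $r$ are the triple rank and the CP rank. For $r=R^2$, both formats have $d=rN$ factor entries.

Throughout, $\M(r)$ denotes either the tensors of triple rank at most $\sqrt r$ or those of CP rank at most $r$. Every statement about $\M(r)$ holds for both choices. Its Euclidean closure is $\Mb(r)$. Every member of $\M(r)$ has \emph{multilinear rank at most $r$}, meaning that
\begin{equation}\label{eq:multilinear}
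 \theta_{ijk}=\Phi(a_i,b_j,c_k),\qquad a_i,b_j,c_k\in\R^r,
\end{equation}
for some trilinear form $\Phi$.

\begin{definition}[Separation and orientation]
A tensor \emph{separates} $P$ if it is positive on $P$ and negative on $\E\setminus P$. It \emph{separates the observed labels} if it is positive on $P$ and negative on $\Omega\setminus P$. The set $P$ is \emph{$\rho$-orientable} if each of its entries can be assigned to one of its three vertices so that every vertex receives at most $\rho$ entries.
\end{definition}

Separation is an open condition, so a separator in $\Mb(r)$ yields one in $\M(r)$. Scaling a separator of the observed labels gives $\sup\ell=0$, and this supremum is not attained. By Hall's theorem, for integer $\rho$, the set $P$ is $\rho$-orientable exactly when every vertex set $S$ contains at most $\rho|S|$ entries of $P$.

We use two standard estimates repeatedly. A binomial variable $X$ satisfies
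\begin{equation}\label{eq:tail}
 \mathbb P(X\ge t)\le(3\,\mathbb EX/t)^t,\qquad t>0.
\end{equation}
Also, $u$ real polynomials of degree at most $g$ in $b\ge2$ variables realize at most
\begin{equation}\label{eq:warren}
 (50gu)^b
\end{equation}
sign vectors in $\{-,0,+\}^u$; see \cite[Theorem 6.2.1]{Mat02}.

\subsection{Polynomial separators}

Attach distinct primes $t_v$ to the vertices and put $t_e=t_{e_1}t_{e_2}t_{e_3}$. These integers are distinct. For $W\subset\E$, define
\[
 f_W(t)=\tfrac12-\prod_{e\in W}(t-t_e)^2.
\]
Then $f_W(t_e)=1/2$ for $e\in W$, and $f_W(t_e)\le-1/2$ otherwise. The following crude bound will handle small leftover sets.

\begin{lemma}[Separation up to a constant factor]\label{lem:crude}
If $P$ is $\rho$-orientable with $\rho\ge1$, then a tensor of CP rank at most $21\rho$ separates $P$.
\end{lemma}
\begin{proof}
Every nonempty vertex set $S$ contains at most $\rho|S|$ entries of $P$, so one of its vertices lies in at most $3\rho$ of them. Removing such vertices successively, we obtain a numbering $o:V\to[N]$ in which each $v$ is the last vertex of at most $3\rho$ entries of $P$. Let $W_v$ consist of these entries, and set
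\[
 \theta_e=\sum_{\mu=1}^3\Lambda^{o(e_\mu)}f_{W_{e_\mu}}(t_e).
\]
For large $\Lambda$, the last vertex of $e$ determines the sign, so $\Theta$ separates $P$. For fixed $\mu$, each power of $t_e$ contributes a tensor of rank at most one. The CP rank is therefore at most $3(6\rho+1)$.
\end{proof}

\section{Separation with two parameters per positive label}\label{sec:construction}

In this section, $P$ is a deterministic set with at most $D\ge1$ entries in each slice and at most $\Delta\ge1$ entries in each fiber, where $D$ and $\Delta$ are integers. We fix a subset $P^*\subset P$ and an orientation of $P^*$ in which vertex $v$ receives $\rho_v\le\rho$ entries. The case $P^*\ne P$ is needed when the model is too small to separate all labels.

\subsection{Balanced scores}

Ordering the vertices, as in Lemma~\ref{lem:crude}, loads them unevenly. We replace the order by scores that depend on all three vertices. Each vertex receives a \emph{type} in $[T]$, where $T=3D$. Given \emph{slopes} $\omega_1,\omega_2,\omega_3$ and \emph{offsets} $x(v,z)$, an entry $e$ with types $\zv=(z_1,z_2,z_3)$ has the scores
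\begin{equation}\label{eq:scores}
 \psi_0=0,\qquad \psi_\mu=x(e_\mu,z_\mu)+\omega_\mu(z_1+z_2+z_3),\quad\mu=1,2,3.
\end{equation}
Vertex $e_\mu$ \emph{wins} $e$ if $\psi_\mu$ is the largest of the four scores. If $\psi_0$ is the largest, no vertex wins.

\begin{lemma}[Balanced scores]\label{lem:balance}
For any distinct positive slopes, there are offsets with the following properties.
\begin{enumerate}
\item The four scores are distinct for all $e\in\E$ and $\zv\in[T]^3$.
\item Let the types be independent and uniform. Given any value of the type of $v$, the expected number of entries of $P$ won by $v$ differs from $\rho_v$ by at most one.
\item If $P^*=P$, then every entry of $P$ has a winner for every choice of types.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $e\in P$ and $\zv\in[T]^3$, introduce a probability vector $(y_\mu(e,\zv))_{\mu=0}^3$. Consider the linear program
\[
 \max\ \sum_{e,\zv}\sum_{\mu=1}^3\omega_\mu(z_1+z_2+z_3)\,y_\mu(e,\zv)
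 \quad\text{subject to}\quad
 \sum_{e:\,e_\mu=v}\ \sum_{\zv:\,z_\mu=z}y_\mu(e,\zv)=T^2\rho_v,
\]
with one constraint for each mode $\mu$, vertex $v$ of that mode, and type $z$. The given orientation, with $y_0=1$ on $P\setminus P^*$, is feasible. Fix an optimal solution $y$.

By duality, there are multipliers $x(v,z)$ such that $y$ maximizes $\sum_{e,\zv,\mu}\psi_\mu y_\mu$ over all choices of probability vectors. Hence $y_\mu=1$ when $\psi_\mu$ is the unique maximum, and $y_\mu=0$ when it is not a maximum. Now increase all offsets by small generic positive amounts. This preserves all strict inequalities and gives the first property.

The indicator that $e_\mu$ wins can differ from $y_\mu$ only if $\psi_\mu$ was tied with another score before the perturbation. Fix $e$ and $z_\mu$. For $\nu\in\{1,2,3\}\setminus\{\mu\}$ and fixed $z_\nu$, the difference $\psi_\mu-\psi_\nu$ is affine in the third type, with slope $\omega_\mu-\omega_\nu\ne0$. The difference $\psi_\mu-\psi_0$ is affine in either remaining type, with slope $\omega_\mu\ne0$. Each of the three possible ties therefore has probability at most $1/T$. Summing over the entries containing $v$ gives an error of at most $3D/T=1$.

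If $P^*=P$, summing the constraints shows that $y_0$ vanishes identically. Thus $\psi_0$ was never the unique maximum on $P$, and it is not a maximum after the perturbation.
\end{proof}

\subsection{Realization in the triple and CP formats}

Storing a separate polynomial for each mode would triple the rank. To share the rank among the modes, give each vertex one of $L$ \emph{colors} $c_v$, and write $\cv(e)=(c_{e_1},c_{e_2},c_{e_3})$. We attach slopes to each color triple $\cv$ as follows.

In the triple format, $L\ge1$ is arbitrary and $\omega_\mu(\cv)=\mu$. All color triples are called \emph{good}.

In the CP format, let $H$ be a vector space over $\mathbb F_2$ with $Q$ elements. The colors are the elements of $H\times H$, so $L=Q^2$. Number the zero-sum triples in $H^3$ from $1$ to $Q^2$. For a zero-sum color triple $G$, let $\omega(G)$ be the number assigned to its triple of first components. Let $G^\mu(\cv)$ be the zero-sum color triple that agrees with $\cv$ outside position $\mu$, and set $\omega_\mu(\cv)=\omega(G^\mu(\cv))$. Call $\cv$ \emph{good} if its first components have nonzero sum, and \emph{bad} otherwise.

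In both formats, a good color triple has three distinct positive slopes. Among the $L^2$ color triples with one prescribed coordinate, the CP format has exactly $L^2/Q$ bad ones.

\begin{lemma}[Colored sums]\label{lem:realize}
For arbitrary real arrays $\xi$ and $u$, consider
\begin{equation}\label{eq:colored}
 \theta_e=\sum_{\mu=1}^3\sum_{l=1}^h\xi(e_\mu,\cv(e),l)\prod_{\nu\ne\mu}u\bigl(e_\nu,\omega_\mu(\cv(e)),l\bigr).
\end{equation}
With the triple slopes, $\Theta$ is a limit of tensors of triple rank at most $(L+2)\lceil\sqrt h\rceil$. With the CP slopes, it is a limit of tensors of CP rank at most $(1+1/Q)L^2h$.
\end{lemma}
\begin{proof}
\textit{Triple format.} Put $g=\lceil\sqrt h\rceil$ and identify the indices $l$ with pairs $(a,b)\in[g]^2$. Set $\xi$ and $u$ to zero at all unused pairs of integers. Modes are read cyclically in $\{1,2,3\}$. For a vertex $v$ of mode $\mu$, colors $\gamma,\gamma'$, indices $a,b\in[g]$, $w\in[2g]$, and $\sigma>0$, define
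\begin{align*}
 X_v[(\gamma',a),(\gamma,b)]&=\sigma^{(a+b)^2}\,\xi(v,\cv,(a,b)),\\
 U_v[(\gamma,b),w]&=\one\{\gamma=c_v\}\,\sigma^{w^2-2bw}\,u(v,\mu-1,(w-b,b)),\\
 Y_v[w,(\gamma',a)]&=\one\{\gamma'=c_v\}\,\sigma^{-2aw}\,u(v,\mu+1,(a,w-a)).
\end{align*}
Here $\cv$ has the colors $c_v,\gamma,\gamma'$ in positions $\mu,\mu+1,\mu+2$. In $\tr(X_{e_\mu}U_{e_{\mu+1}}Y_{e_{\mu+2}})$, the term indexed by $(a,b,w)$ carries the factor $\sigma^{(a+b-w)^2}$. As $\sigma\to0$, only $w=a+b$ survives, and the trace tends to the $\mu$th summand of \eqref{eq:colored}.

The matrices
\[
 F_v=\begin{pmatrix}\eta X_v&U_v\\ Y_v&0\end{pmatrix}
\]
have size $(L+2)g$, and block multiplication gives
\[
 \eta^{-1}\tr(F_{e_1}F_{e_2}F_{e_3})
 =\sum_{\mu=1}^3\tr(X_{e_\mu}U_{e_{\mu+1}}Y_{e_{\mu+2}})+\eta^2\tr(X_{e_1}X_{e_2}X_{e_3}).
\]
Let $\eta\to0$ and then $\sigma\to0$.

\textit{CP format.} For each $l$ and each of the $L^2$ zero-sum color triples $G$, take the rank-one tensor whose factor entry at a vertex $v$ of mode $\mu$ is
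\[
 \one\{c_v=G_\mu\}\,u(v,\omega(G),l)+\eta\,\xi(v,G[v],l).
\]
Here $G[v]$ is $G$ with its $\mu$th color replaced by $c_v$. Sum these $L^2h$ tensors. At an entry $e$, the term of order $\eta$ containing $\xi(e_\mu,\cdot,l)$ survives only for $G=G^\mu(\cv(e))$, and then $G[e_\mu]=\cv(e)$. The sum is therefore $\Theta_0+\eta\Theta+\mathcal O(\eta^2)$.

The tensor $\Theta_0$ vanishes unless $\cv(e)$ sums to zero, in which case its entry is $\sum_l\prod_\mu u(e_\mu,\omega(\cv(e)),l)$. Fix $l$ and one of the $Q^2$ zero-sum triples of first components. The corresponding part of $\Theta_0$ is a rank-one tensor multiplied entrywise by the indicator that the second components sum to zero. Expansion in the real characters of $H$ shows that this indicator has CP rank at most $Q$. Thus $\Theta_0$ has CP rank at most $Q^3h=L^2h/Q$. Subtract it, divide by $\eta$, and let $\eta\to0$.
\end{proof}

Taking $L=1$ and $\xi=0$ in two modes shows that every tensor of CP rank at most $h$ is a limit of tensors of triple rank at most $3\lceil\sqrt h\rceil$. Block-diagonal factors show that triple rank is subadditive. Hence, in both formats,
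\begin{equation}\label{eq:sum}
 \Theta\in\Mb(r),\quad\operatorname{rank}_{\rm CP}\Theta'\le h
 \quad\Longrightarrow\quad
 \Theta+\Theta'\in\Mb\bigl((\sqrt r+3\lceil\sqrt h\rceil)^2\bigr).
\end{equation}

\subsection{Partial and complete separation}

A separator of only part of $P$ may be very negative on the other positives, which ruins its likelihood. The next proposition leaves those positives untouched.

\begin{proposition}[Selective memorization]\label{prop:select}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. If $\rho\ge C\Delta\log(2D)$, then there are $W\subset P$ and tensors $\Theta^\Lambda\in\Mb((2+\epsilon)\rho)$ such that $|W|\ge|P^*|-\epsilon\rho N$ and
\begin{equation}\label{eq:limits}
 \lim_{\Lambda\to\infty}\theta^\Lambda_e=
 \begin{cases}
 +\infty,&e\in W,\\
 0,&e\in P\setminus W,\\
 0\text{ or }-\infty,&e\notin P.
 \end{cases}
\end{equation}
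If $P^*=P$, then $P\setminus W$ is in addition $\epsilon\rho$-orientable.
\end{proposition}
\begin{proof}
Choose a sufficiently large power of two $Q$, depending on $\epsilon$, and use $L=Q^2$ colors in either format. We then take $C$ sufficiently large in terms of $Q$.

\textit{Step 1: Random types and colors.}
For each good color triple, fix offsets from Lemma~\ref{lem:balance} for its slopes. Choose all types $z_v$ and colors $c_v$ independently and uniformly. An entry with a good color triple is scored with the slopes and offsets of that triple.

For good $\cv$, let $W_{v,\cv}$ be the set of entries of $P$ that have color $\cv$ and are won by $v$. For bad $\cv$, let it be the set of entries of $P^*$ that have color $\cv$ and are assigned to $v$ by the given orientation. Condition on $z_v$ and $c_v$, and fix one of the $L^2$ triples $\cv$ compatible with $c_v$. Then $X=|W_{v,\cv}|$ satisfies
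\[
 |\mathbb EX-\rho_v/L^2|\le1/L^2,\qquad \mathbb EX\le\bar x:=(\rho+1)/L^2.
\]

\textit{Step 2: Simultaneous control of the loads.}
The entries of $P$ containing $v$ form a bipartite graph on the other two modes, of maximum degree at most $\Delta$. By K\H onig's theorem, it splits into $\Delta$ matchings. Accordingly $X=X_1+\cdots+X_\Delta$, where each $X_a$ is a sum of independent indicators. For $|t|\le1$, H\"older's inequality gives
\[
 \mathbb E\exp\bigl(t(X-\mathbb EX)/\Delta\bigr)
 \le\prod_{a=1}^\Delta\Bigl(\mathbb E\exp\bigl(t(X_a-\mathbb EX_a)\bigr)\Bigr)^{1/\Delta}
 \le\exp(t^2\bar x/\Delta).
\]
Take $t=\pm1/(2Q)$. The event that $|X-\mathbb EX|>\bar x/Q$ for some compatible $\cv$ has probability at most
\[
 p_0=2L^2\exp\bigl(-\rho/(4Q^2L^2\Delta)\bigr).
\]
The same bound holds without conditioning. This event depends on the types and colors of at most $2D+1$ vertices. It shares a variable with fewer than $(2D+1)^2$ events of other vertices.

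The Lov\'asz local lemma \cite[Chapter 5]{AS16} gives an outcome avoiding all these events if $3p_0(2D+1)^2\le1$. This holds for large $C$. For that outcome and $\rho\ge Q+1$,
\begin{equation}\label{eq:loads}
 \Bigl||W_{v,\cv}|-\frac{\rho_v}{L^2}\Bigr|\le\frac{2\rho}{QL^2},
 \qquad |W_{v,\cv}|\le k:=\Bigl\lfloor\Bigl(1+\frac2Q\Bigr)\frac{\rho}{L^2}\Bigr\rfloor
\end{equation}
for all $v$ and all compatible $\cv$.

Let $W$ be the disjoint union of the sets $W_{v,\cv}$ with good $\cv$. By \eqref{eq:loads}, each vertex contributes at least $\rho_v-3\rho/Q$ entries. Hence $|W|\ge|P^*|-3\rho N/Q$. If $P^*=P$, then $P\setminus W$ consists of the positives with bad color triples. The given orientation assigns at most $kL^2/Q\le2\rho/Q$ of them to each vertex.

\textit{Step 3: The tensor and its rank.}
Set $\theta_e^\Lambda=0$ when $\cv(e)$ is bad. Otherwise, set
\[
 \theta_e^\Lambda=\sum_{\mu=1}^3\Lambda^{\psi_\mu}f_{W_{e_\mu,\cv(e)}}(t_e).
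\]
If no vertex wins $e$, all three exponents are negative and the sum tends to zero. Otherwise the winner's term dominates and diverges. Its sign is positive exactly when $e\in P$, and in that case $e\in W$. This proves \eqref{eq:limits}.

Expand the polynomials in powers of $t_e$ and use \eqref{eq:scores}. The result has the form \eqref{eq:colored}, with $h=2k+1$ and
\[
 u(v,\omega,l)=\Lambda^{\omega z_v}t_v^{\,l-1}.
\]
All remaining factors of the $\mu$th summand depend only on $e_\mu$, $\cv(e)$, and $l$, and are absorbed in $\xi$. Since $h\le2(1+2/Q)\rho/L^2+1$, both $(L+2)^2\lceil\sqrt h\rceil^2$ and $(1+1/Q)L^2h$ are at most $(2+\epsilon)\rho$ for our choices of $Q$ and $C$. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\begin{theorem}[Separation of deterministic patterns]\label{thm:separate}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose that $P$ is $\rho$-orientable and has at most $D$ entries in each slice and at most $\Delta$ in each fiber. If $\rho\ge C\Delta\log(2D)$, then $P$ is separated by a tensor of triple rank at most $\sqrt{(2+\epsilon)\rho}$, and by a tensor of CP rank at most $(2+\epsilon)\rho$.
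\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:select} with $P^*=P$ and a small parameter $\epsilon'$. By Lemma~\ref{lem:crude}, a tensor $\Theta'$ of CP rank at most $21\epsilon'\rho$ separates $P\setminus W$. By \eqref{eq:limits}, the sum $\Theta^\Lambda+\Theta'$ separates $P$ for large $\Lambda$. By \eqref{eq:sum}, it belongs to $\Mb((2+\epsilon)\rho)$ when $\epsilon'$ is small and $C$ is large.
\end{proof}

\section{An upper bound theorem for low-rank tensors}\label{sec:containers}

The \emph{positivity set} of $\Theta$ is $\{e:\theta_e>0\}$. We cover all sparse positivity sets by a small family of sparse sets, apart from a few slices. Throughout this section, $r\ge2$ is an integer.

\subsection{Covering one mode by cones}

Let $S=(y_1,\ldots,y_M)$ be a list of vectors in $\R^r$, with polar cone
\[
 S^\circ=\{a:\langle a,y_l\rangle\le0\text{ for all }l\}.
\]
Append the $r$ coordinate vectors to obtain the \emph{extended list}. For each set $\sigma$ of $r-1$ positions in this list, define $w_\sigma$ by $\langle w_\sigma,y\rangle=\det(y_\sigma,y)$, where $y_\sigma$ collects the selected vectors. Call the vectors $\pm w_\sigma$ \emph{candidates}. A candidate is \emph{admissible} if it lies in $S^\circ$. We name a candidate by its sign and its index set.

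\begin{lemma}[Cone cover]\label{lem:cones}
The cone $S^\circ$ is a union of at most $2^{r+1}r!\,(M+r)^{r/2}$ cones, each generated by at most $r$ admissible candidates. The names of the generators of all these cones can be chosen to depend only on the signs of the $r\times r$ minors of the extended list.
\end{lemma}
\begin{proof}
Intersect $S^\circ$ with each of the $2^r$ closed orthants. A piece equal to $\{0\}$ needs no generators. Any other piece is the cone over a polytope $\Pi$ of dimension $b\le r-1$ with at most $M+r$ facets. Its extreme rays are exactly the rays in it on which $r-1$ independent defining inequalities are tight. They are therefore spanned by the nonzero candidates in the piece. The signs of the minors determine these candidates and their tight inequalities, and hence the face lattice of $\Pi$.

In each nonempty face of $\Pi$, select the vertex given by the first candidate in a fixed order. Every point of $\Pi$ lies on a segment from the selected vertex of $\Pi$ to some facet. Repeating this within the facet places the point in the convex hull of the vertices selected along a complete flag of faces. There are at most $b+1\le r$ such vertices. It remains to count the complete flags, and we may assume $b\ge1$.

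The polar polytope of $\Pi$ has the same number of complete flags and at most $M+r$ vertices. Triangulate its boundary without new vertices. By the upper bound theorem \cite{McM70,Sta75}, a simplicial $(b-1)$-sphere with at most $M+r$ vertices has at most $2(M+r)^{\lfloor b/2\rfloor}$ facets. Each facet has $b!$ complete flags. Every complete flag of proper faces of the polar polytope contains a flag of simplices of the same dimensions, and the latter determines the former. Thus $\Pi$ has at most $2\,r!\,(M+r)^{r/2}$ complete flags.
\end{proof}

The exponent $r/2$ in this lemma is the source of the constant $1/2$ in \eqref{eq:intro}.

\begin{lemma}[A reference sample]\label{lem:sample}
Suppose that the positivity set of \eqref{eq:multilinear} has density at most $\zeta$, and let $M\ge2r$. There is a list $S$ of $M$ vectors such that:
\begin{enumerate}
\item the fraction of indices $i$ with $a_i\notin S^\circ$ is at most $2M\zeta$;
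\item for every admissible candidate $w$, the fraction of pairs $(j,k)$ with $\Phi(w,b_j,c_k)>0$ is at most $4r(\log M)/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $M$ pairs $(j,k)$ independently and uniformly, and let $S$ consist of the vectors representing the forms $\Phi(\cdot,b_j,c_k)$. The expected fraction in the first assertion is at most $M\zeta$. That assertion therefore fails with probability at most $1/2$.

Fix the name of a candidate and condition on the at most $r-1$ samples that define it. If its fraction of positive pairs exceeds $4r(\log M)/M$, then the remaining samples, at least $M/2$ in number, all miss those pairs with probability at most $M^{-2r}$. There are at most $2(2M)^{r-1}$ names. The second assertion thus fails with probability at most $(2/M)^r/M\le1/4$.
\end{proof}

\subsection{Containers and random entries}

\begin{theorem}[Containers for sparse positivity sets]\label{thm:containers}
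For every integer $s\ge3$ there is $\Gamma_0$ such that the following holds for all integers $\Gamma\ge\max\{\Gamma_0,r^8\}$ and all $I,J,K$. There is a family $\mathcal C$ of pairs $(Z,B)$, with $Z\subset\E$ and $B\subset V$, such that
\begin{equation}\label{eq:count}
 \log|\mathcal C|\le\frac{(s+3)rN}{2}\log\Gamma+\Gamma^{s+3}.
\end{equation}
Each $Z$ has density at most $\Gamma^{1-s}$, and each $B$ contains at most a fraction $\Gamma^{-1/2}$ of each mode. If $\Theta$ has multilinear rank at most $r$ and a positivity set of density at most $\Gamma^{-s-3}$, then for some $(Z,B)\in\mathcal C$ every positive entry of $\Theta$ belongs to $Z$ or contains a vertex of $B$.
\end{theorem}
\begin{proof}
Write $\Theta$ as in \eqref{eq:multilinear}, and put $M_1=\Gamma^{s+2}$, $M_2=\Gamma^{s+1}$, and $M_3=\Gamma^s$.

\textit{Step 1: Replacing the factors.}
Apply Lemma~\ref{lem:sample} to the first mode with $M=M_1$, obtaining a list $S_1$. Put the indices with $a_i\notin S_1^\circ$ into $B$. For every other $i$, choose a cone from Lemma~\ref{lem:cones} containing $a_i$. Replace $a_i$ by the generators of this cone, padded with zero vectors to a list of length $r$. For $i\in B$, use $r$ zero vectors.

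We obtain a tensor of size $rI\times J\times K$ with the same form $\Phi$. Its positivity set has density at most $4r(\log M_1)/M_1$. Apply the same operation to the second mode of this tensor with $M_2$, and then to the third mode of the result with $M_3$. Denote the new lists by $S_2$ and $S_3$.

The fraction of the first mode placed in $B$ is at most $2/\Gamma$. For each of the other modes it is at most $8r(s+2)(\log\Gamma)/\Gamma$. These bounds are at most $\Gamma^{-1/2}$ for large $\Gamma_0$.

\textit{Step 2: The container.}
Let $Z$ consist of the entries $(i,j,k)$ avoiding $B$ such that $\Phi(w,w',w'')>0$ for some generators $w,w',w''$ of the cones chosen for $i,j,k$. Each factor vector outside $B$ is a nonnegative combination of its generators. By trilinearity, every positive entry of $\Theta$ avoiding $B$ lies in $Z$.

Each entry of $Z$ gives a distinct positive entry of the final $rI\times rJ\times rK$ tensor. The density of $Z$ is therefore at most
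\[
 r^3\cdot\frac{4r\log M_3}{M_3}\le4s\,\Gamma^{1/2-s}\log\Gamma\le\Gamma^{1-s}.
\]

\textit{Step 3: Counting the containers.}
Treat the entries of $\Phi,S_1,S_2,S_3$ as at most $r^3+3rM_1$ free variables. Consider the $r\times r$ minors of the three extended lists, together with all values $\Phi(w_\sigma,w'_{\sigma'},w''_{\sigma''})$. These are at most $4(M_1+r)^{3r}$ polynomials of degree at most $3r$. By \eqref{eq:warren}, the logarithm of the number of their sign vectors is $\mathcal O(r^2M_1\log M_1)$, which is at most $\Gamma^{s+3}$ for large $\Gamma_0$.

The sign vector determines the names of the generators of all cones, and the sign of $\Phi$ on every triple of generators. To recover $(Z,B)$, it then suffices to specify for each vertex either its cone or its membership in $B$. The number of options per vertex is at most
\[
 1+2^{r+1}r!\,(2M_1)^{r/2}\le(8r)^rM_1^{r/2}\le\Gamma^{(s+3)r/2}.
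\]
The family of all pairs arising from the construction thus satisfies \eqref{eq:count}.
\end{proof}

\begin{corollary}[Half an entry per parameter]\label{cor:capture}
Let $N\to\infty$, $r\le N^{o(1)}$, and $m\le N^{1+o(1)}$. Let $P$ contain each entry independently with probability $m/|\E|$, and fix $\epsilon,\gamma\in(0,1)$. With probability tending to one, every tensor of multilinear rank at most $r$ whose positivity set has density at most $N^{-\gamma}$ is positive on at most $(1/2+\epsilon)rN$ entries of $P$.
\end{corollary}
\begin{proof}
Fix a large integer $s$, and take $\Gamma=\lfloor N^{\gamma/(s+3)}\rfloor$. For large $N$, Theorem~\ref{thm:containers} covers all tensors in question, and $m\le\Gamma^{1/4}N$. Put
\[
 t=\frac{s+5}{s-2}\cdot\frac{rN}2\ge N.
\]
By \eqref{eq:tail}, each container satisfies $\mathbb P(|P\cap Z|\ge t)\le\Gamma^{(2-s)t}$. By \eqref{eq:count}, the probability that this occurs for some container is at most $\exp(\Gamma^{s+3}-rN\log\Gamma)\to0$.

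For each $B$, the expected number of entries of $P$ meeting $B$ is at most $3\Gamma^{-1/4}N$. There are at most $2^N$ sets $B$. The probability that one of them meets at least $N/s$ entries of $P$ is at most $2^N(9s\Gamma^{-1/4})^{N/s}\to0$. Finally, $t+N/s\le(1/2+\epsilon)rN$ for large $s$.
\end{proof}

\section{Sharp threshold, optimal likelihood, and the margin penalty}\label{sec:main}

\subsection{The threshold and the optimal likelihood}

\begin{assumption}\label{ass:regime}
Each entry is observed independently with probability $n/|\E|$. Each observed label is independently positive with probability $\pi$. Put $m=\pi n$ and $d=rN$, with $r=R^2$ in the triple format. As $N\to\infty$, for constants $c>0$ and $0<\kappa<\infty$,
\[
 \min\{I,J,K\}\ge cN,\qquad n\ge N^{1+c},\qquad r\to\infty,\qquad r=N^{o(1)},\qquad m/d\to\kappa.
\]
\end{assumption}

The rank may grow arbitrarily slowly, and full observation is allowed. The true latent tensor has the constant value $\theta_0=\beta\log(\pi/(1-\pi))$. Its log-likelihood is denoted by $\ell_0$.

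\begin{theorem}[Two parameters per positive label]\label{thm:main}
Under Assumption~\ref{ass:regime}, the following statements hold for both formats.
\begin{enumerate}
\item If $\kappa<1/2$, then with probability tending to one some tensor in $\M(r)$ separates $P$. In particular, the maximum likelihood estimate does not exist.
\item If $\kappa>1/2$, then with probability tending to one no tensor of multilinear rank at most $r$ separates the observed labels.
\item For every $\kappa$, in probability,
\begin{equation}\label{eq:main}
 \frac{\sup_{\Theta\in\M(r)}\ell(\Theta)-\ell_0}{d\log(1/\pi)}\longrightarrow\min\{\kappa,1/2\}.
\end{equation}
The same limit holds for the supremum over all tensors of multilinear rank at most $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
All assertions about the random sets below hold with probability tending to one. We have
\[
 (c-o(1))\log N\le\log(1/\pi)\le3\log N,\qquad |P|=(1+o(1))m,
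\]
and consequently $\ell_0=-(\kappa+o(1))\,d\log(1/\pi)$.

\textit{Step 1: Upper bound for the likelihood.}
Fix $\epsilon\in(0,1)$ and $0<\gamma<c/4$. For $\Theta$ of multilinear rank at most $r$, let
\[
 Z(\Theta)=\{e:p(\theta_e)>\pi N^{2\gamma}\}.
\]
This is the positivity set of $\Theta$ minus a constant, a tensor of multilinear rank at most $r+1$. Its entries are polynomials of degree four in $(r+1)N+(r+1)^3$ variables. By \eqref{eq:warren}, there are at most $\exp(N^{1+o(1)})$ such sets.

A fixed set of density greater than $N^{-\gamma}$ contains at least $nN^{-\gamma}/4$ observed zero labels, except with probability $\exp(-nN^{-\gamma}/16)$. Since $n\ge N^{1+c}$, this holds simultaneously for all sets $Z(\Theta)$ of such density. Each of those labels contributes at most $-\pi N^{2\gamma}$ to $\ell$. For these tensors, therefore, $\ell(\Theta)\le-mN^\gamma/4<\ell_0$.

For all other tensors, Corollary~\ref{cor:capture} gives $|P\cap Z(\Theta)|\le(1/2+\epsilon)(r+1)N$. Keeping only the positives outside $Z(\Theta)$, we obtain
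\[
 \ell(\Theta)\le-\max\bigl\{0,\ |P|-(1/2+\epsilon)(r+1)N\bigr\}\bigl(\log(1/\pi)-2\gamma\log N\bigr).
\]
Since $\epsilon$ and $\gamma$ are arbitrarily small, this proves the upper bound in \eqref{eq:main} for all tensors of multilinear rank at most $r$. For $\kappa>1/2$ it gives $\sup\ell<0$, which proves the second assertion.

\textit{Step 2: An orientable subset.}
Fix $0<\epsilon'\le\epsilon<1/4$, and write $(N_1,N_2,N_3)=(I,J,K)$. The expected number of fibers with at least three positives is $\mathcal O(r^3/N)$. Hence every fiber has at most two.

Call a vertex of mode $\mu$ \emph{heavy} if it lies in more than $(1+\epsilon)m/N_\mu$ positives. Given that an entry is positive, the number of other positives at its $\mu$th vertex is binomial with mean at most $m/N_\mu$. Since $m/N_\mu\to\infty$, Chebyshev's inequality shows that this vertex is heavy with probability $o(1)$. By Markov's inequality, the set $P_0$ of positives without heavy vertices satisfies $|P\setminus P_0|=o(d)$. It has $\mathcal O(r)$ entries in each slice.

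Put
\[
 \rho=\lfloor(1/2-\epsilon)r\rfloor,\qquad
 \phi=\min\Bigl\{1,\frac{\rho N}{(1+\epsilon)m}\Bigr\}.
\]
Assign a fraction $\phi N_\mu/N$ of each entry of $P_0$ to its $\mu$th vertex. Every vertex receives a total of at most $\rho$. By integrality of maximum flows, there is a $\rho$-orientable set $P^*\subset P_0$ with $|P^*|\ge\phi|P_0|$.

Since $r/\log r\to\infty$, Proposition~\ref{prop:select} applies to $P^*\subset P_0$ with parameter $\epsilon'$. Set the slices of heavy vertices to zero, which preserves membership in $\Mb$. We obtain tensors $\Theta^\Lambda\in\Mb((1-\epsilon)r)$ satisfying \eqref{eq:limits} for the whole set $P$, with
\begin{equation}\label{eq:W}
 |W|\ge\phi|P_0|-\epsilon'd/2\ge\bigl(\min\{\kappa,1/2\}-3\epsilon\bigr)d.
\end{equation}

\textit{Step 3: Lower bound for the likelihood.}
Add the constant $\theta_0$ to every entry of $\Theta^\Lambda$. By \eqref{eq:sum}, the result lies in $\Mb(r)$ for large $r$. As $\Lambda\to\infty$, the contribution of each entry of $W$ tends to zero, compared with $\log\pi$ under the true model. The limiting contribution of every other observed entry is at least its contribution to $\ell_0$. By continuity of $\ell$,
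\[
 \sup_{\M(r)}\ell\ge\ell_0+|W|\log(1/\pi).
\]
Together with \eqref{eq:W} and Step 1, this proves the third assertion.

\textit{Step 4: Small subsets have small loads.}
We claim that for every $\epsilon_1>0$ there is $\delta>0$ such that every subset of $P$ with at most $\delta d$ entries is $\epsilon_1r$-orientable. Put $k=\lfloor\epsilon_1r\rfloor$. If the claim fails, Hall's theorem gives a set of $s$ vertices containing more than $ks$ positives, where
\[
 1\le s\le\delta d/k\le2\delta N/\epsilon_1.
\]
A fixed set of $s$ vertices contains $\mathcal O(rs^3/N^2)$ positives in expectation. For sufficiently small $\delta$, we have $s\le N/2$, and \eqref{eq:tail} bounds its probability of containing $ks$ positives by $(s/N)^{ks}$. The failure probability is thus at most
\[
 \sum_{1\le s\le N/2}(3N/s)^s(s/N)^{ks}\le\sum_{s\ge1}(3\cdot2^{1-k})^s\longrightarrow0.
\]

\textit{Step 5: Complete separation.}
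Let $\kappa<1/2$. Choose $\epsilon$ with $(1+\epsilon)\kappa<1/2-\epsilon$, so that $\phi=1$ eventually. Next choose $\epsilon_1$ with $\sqrt{1-\epsilon}+3\sqrt{21\epsilon_1}<1$. Take $\delta$ from Step 4, and put $\epsilon'=\min\{\epsilon,\delta\}$.

The first inequality in \eqref{eq:W} gives $|P\setminus W|\le\delta d$. By Step 4 and Lemma~\ref{lem:crude}, a tensor $\Theta'$ of CP rank at most $21\epsilon_1r$ separates $P\setminus W$. For large $\Lambda$, the sum $\Theta^\Lambda+\Theta'$ separates $P$. It lies in $\Mb(r)$ by \eqref{eq:sum}. This proves the first assertion.
\end{proof}

At equal parameter counts, the triple and CP models therefore have the same first-order capacity for sparse noise. Even an unrestricted core does not increase it.

The theorem also identifies the penalty needed in rank selection. Suppose that the criterion $\sup\ell-a\,d\log(1/\pi)$ is compared with $\ell_0$. With probability tending to one, it prefers the oversized model when $a<\min\{\kappa,1/2\}$ and the true model when $a>\min\{\kappa,1/2\}$. Hence Akaike's penalty $d$ fails in this regime. The BIC penalty $(d/2)\log n$ succeeds, because $\log n\ge(3/2-o(1))\log(1/\pi)$.

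\subsection{Effect of the margin penalty}

The objective of \cite{CYZ26} is $\sum_{e\in P}q(\theta_e)+\sum_{e\in\Omega\setminus P}q(-\theta_e)$, where
\[
 q(t)=\log\bigl(1+\exp(-t/\beta)\bigr)+\frac\lambda\tau\log\bigl(1+\exp(\tau(t-\alpha))\bigr).
\]
Here $q''>0$, and the fixed positive parameters are chosen so that the minimizer $t_0$ of $q$ is positive. The next result applies to every minimizer of this objective, and to every iterate of a descent method started at the constant tensor $-t_0$.

\begin{proposition}[The margin penalty prevents memorization]\label{prop:penalty}
Let $\Omega=\E$, and let $P$ have at most $D$ entries in each slice and at most $\Delta$ in each fiber. Suppose that $\Theta$ has multilinear rank at most $r$ and penalized objective no larger than that of the constant tensor $-t_0$. Then $\Theta$ is positive on at most $Cr^2\sqrt{|P|D\Delta}$ entries of $P$, where $C$ depends only on $q$.
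\end{proposition}
\begin{proof}
Convexity and $q''(t_0)>0$ give $q(t)-q(t_0)\ge c_q\min\{(t-t_0)^2,1\}$ for some $c_q>0$. The hypothesis implies
\[
 \sum_{e\notin P}\bigl(q(-\theta_e)-q(t_0)\bigr)\le|P|\bigl(q(-t_0)-q(t_0)\bigr).
\]
Put $k=r+2$, and call an entry \emph{large} if $|\theta_e+t_0|\ge t_0/k$. Including those in $P$, there are at most $C_1k^2|P|$ large entries, with $C_1$ depending only on $q$.

Let $W=\{e\in P:\theta_e>0\}$ be nonempty, and draw $e^1,\ldots,e^k$ independently and uniformly from $W$. The $k\times k$ matrix with entries $\theta_{(e^a_1,e^b_2,e^b_3)}+t_0$ has rank at most $r+1$, and its diagonal entries exceed $t_0$. It cannot be strictly diagonally dominant, so some off-diagonal position holds a large entry. A given entry occupies a given off-diagonal position with probability at most $D\Delta/|W|^2$. Hence $1\le C_1k^4|P|D\Delta/|W|^2$.
\end{proof}

Under Assumption~\ref{ass:regime} with full observation, $D\Delta=N^{o(1)}$ with probability tending to one. The penalized model then reproduces at most $N^{1/2+o(1)}$ of the random positives, whereas the unpenalized model can memorize $(1-o(1))\min\{m,d/2\}$.

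\section{Conclusion}\label{sec:conclusion}

Low-rank logistic tensor models need asymptotically two parameters for each sparse random positive label, and two suffice. This gives the separation threshold and the leading term of the optimal likelihood for the triple and CP formats.

The results are asymptotic, and the constructed factors have widely separated magnitudes. We do not claim that a local optimization method finds them. Two cases remain open. For ranks that grow polynomially in $N$, the losses in Theorem~\ref{thm:containers} are no longer negligible. For matrices, there is no third index to break the ties in Lemma~\ref{lem:balance}, and we do not know whether the constant two is attainable.

\end{document}
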